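# A Minimax Characterization of Transferability in Multi-source Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tong, Xu, Huang and Zheng quantified transferability by the χ² testing loss of the best convex combination of the models learned from individual tasks. This paper shows that their optimal loss guarantees no gain from transfer, however small the positive bounds on the distances between tasks and however large the source samples. We replace the convex combination by a square-root combination. Its exact testing loss has the same bias term, but its variance term is bounded using only the alphabet size, the coefficients and the sample sizes. We then characterize the best worst-case loss of any learner through one water-filling equation, for all sample sizes and any number of sources. The upper and lower bounds match up to absolute constants, except in one regime where the rate exceeds one and a doubly logarithmic factor remains. For a single source with few samples we also obtain the exact constant: the value of the source grows quadratically in its sample size. Finally, we show that prior bounds on the task distances are necessary.

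## 1 Introduction

A basic question in transfer learning is how many target samples a collection of source tasks is worth. Tong, Xu, Huang and Zheng [1] studied it for distributions on an alphabet of size $m$. Their main result (Theorems 2 and 3 of [1]) gives the exact testing loss of any convex combination of the empirical distributions. It suggests that transferability is determined by the task similarities, the sample sizes and the model complexity.

However, their formula also contains a variance constant $V^{(i)}$ for each source, which these three factors do not control. Subsequent work assumes asymptotically close tasks [2] or well-concentrated source estimates [3, 4], and so does not address this difficulty.

In this paper, we keep the data model and the loss of [1], and optimize over all learners. Our contributions are as follows.

- We show that convex combinations give no worst-case gain, even with coefficients chosen from the true distributions. We construct a combination whose exact loss is free of the constants $V^{(i)}$ (Proposition 2, Theorems 3 and 5).
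- We give a finite-sample formula for the minimax loss with any number of sources, and an algorithm attaining it (Theorem 6, the main result). In the worst case it improves on the optimal loss of [1] by an unbounded factor.
- We identify a regime in which transfer occurs only through repeated source symbols, and find its sharp constant for one source (Theorem 4).
- We prove that no learner adapts to unknown task distances, even with one source (Theorem 7).

All proofs are given in the supplementary material after the references.

## 2 Problem Formulation and Analysis

Let $\mathcal Z=\mathcal X\times\mathcal Y$ have $m\ge2$ elements. Task $0$ is the target and tasks $1,\dots,k$ are the sources. Task $i$ provides $n_i\ge2$ i.i.d. samples from a strictly positive distribution $P_i$, independently of the other tasks. Let $K_i(z)$ be its counts and $\hat P_i=K_i/n_i$. For a function $Q$ on $\mathcal Z$, write

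$$|Q|=\sum_zQ(z),\qquad \|Q\|^2=\sum_z\frac{Q(z)^2}{P_0(z)},\qquad \chi^2(P_0,Q)=\|Q-P_0\|^2=\|Q\|^2-2|Q|+1. \tag{1}$$

The testing loss of a learned model $Q$ is $\mathbb E\,\chi^2(P_0,Q)$. For $\alpha$ in the simplex $\mathcal A_k$, put $P_\alpha=\sum_{i=0}^k\alpha_iP_i$ and $\hat P_\alpha=\sum_{i=0}^k\alpha_i\hat P_i$. Theorem 3 of [1] states that $\hat P_\alpha$ has testing loss

$$L^{(\alpha)}=\chi^2(P_0,P_\alpha)+\sum_{i=0}^k\frac{\alpha_i^2}{n_i}V^{(i)},\qquad V^{(i)}=\sum_z\frac{P_i(z)(1-P_i(z))}{P_0(z)}. \tag{2}$$

In particular, $V^{(0)}=m-1$. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

**Definition 1.** Given radii $\delta_1,\dots,\delta_k>0$, let $\mathcal C$ be the set of $(P_0,\dots,P_k)$ with $\chi^2(P_0,P_i)\le\delta_i$ for all $i\ge1$. The minimax testing loss is

$$R^*=\inf_Q\sup_{\mathcal C}\mathbb E\,\chi^2(P_0,Q),$$

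where $Q$ ranges over all learners that map the samples to a probability distribution.

By convexity of the loss, it suffices to consider deterministic learners. Our starting point is the following limitation of (2).

**Proposition 2.** *For all radii and sample sizes,*

$$\sup_{\mathcal C}\min_{\alpha\in\mathcal A_k}L^{(\alpha)}=\frac{m-1}{n_0},$$

*and $\sup_{\mathcal C}L^{(\alpha)}=\infty$ unless $\alpha_0=1$. Moreover, a learner with finite worst-case loss assigns zero mass to every symbol that occurs in no target sample and in at most one source sample.*

Thus a successful learner must discard source symbols that are seen only once.

### 2.1 Single-Source Transfer Learning

Let $k=1$. We replace the source model $\hat P_1$ by

$$S(z)=\sqrt{\frac{K_1(z)(K_1(z)-1)}{n_1(n_1-1)}} .$$

Here $S^2$ is unbiased for $P_1^2$. In (1), the unknown reference $P_0$ multiplies only the square of the model. Unbiasedness of the square therefore removes the reference from the variance term.

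**Theorem 3.** *The testing loss of $\alpha_0\hat P_0+\alpha_1S$ is*

$$\alpha_1^2\chi^2(P_0,P_1)+\frac{\alpha_0^2}{n_0}V^{(0)}+\alpha_1^2W,\qquad\text{where}\quad W=2(1-\mathbb E|S|)\le\frac{2(m-1)}{n_1-1}.$$

This is Theorem 2 of [1] with $V^{(1)}/n_1$ replaced by a quantity that does not depend on the target. The difference matters for power laws. If $P_0(z)\propto z^{-a}$ and $P_1(z)\propto z^{-b}$ with $1<b<a<2b-1$, then $\chi^2(P_0,P_1)$ stays bounded as $m$ grows. However, $V^{(1)}$ grows as $m^{1+a-b}$, whereas $n_1W\le4m$.

The mass of $S$ is at most one. Once the output is required to be a distribution, a new regime appears for $n_1<m$.

**Theorem 4.** *For $k=1$ and all $m,n_0,n_1,\delta_1$,*

$$R^*\asymp\min\left\{\frac m{n_0},\ (1+\delta_1)\Big(1+\frac m{n_1}\Big)^2-1\right\}. \tag{3}$$

*Moreover, if $n_0\to\infty$ and $(n_0+n_1)/m\to0$, then uniformly in $\delta_1>0$,*

$$R^*=(1+o(1))\,\frac{m}{\,n_0+\dfrac{n_1^2}{2m(1+\delta_1)}\,}. \tag{4}$$

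For $n_1\ge m$ and $\delta_1\le1$, the second entry of (3) is of order $\delta_1+m/n_1$, the usual bias-variance sum. In (4), the source is instead worth $n_1^2/(2m(1+\delta_1))$ target samples. This is the number of coinciding pairs in the birthday problem, discounted by $1+\delta_1$.

### 2.2 Multi-source Transfer Learning

For $\alpha\in\mathcal A_k$, define the *square-root combination* pointwise by

$$S^{(\alpha)}=\sqrt{\hat P_\alpha^2-\hat v},\qquad \hat v=\sum_{i=0}^k\frac{\alpha_i^2\,\hat P_i(1-\hat P_i)}{n_i-1}. \tag{5}$$

**Theorem 5.** *The model (5) is well defined. Let $\omega=(m-1)\max_i\alpha_i/(n_i-1)$. For all $P_0,\dots,P_k$,*

$$\mathbb E\,\chi^2(P_0,S^{(\alpha)})=\chi^2(P_0,P_\alpha)+W^{(\alpha)},\qquad W^{(\alpha)}=2\big(1-\mathbb E|S^{(\alpha)}|\big)\le2\omega. \tag{6}$$

*This loss never exceeds $4L^{(\alpha)}$. If $\omega<1$, normalizing $S^{(\alpha)}$ multiplies the loss by at most $(1-\omega)^{-2}$.*

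Hence (5) keeps the bias term of (2), including any cancellation between sources. It loses at most a factor of four on any instance, and its worst-case loss over $\mathcal C$ is always finite.

We now compare with all learners. Put $u_i=(1+\delta_i)^{-1/2}$, and let $\tau\in(0,1)$ be the unique solution of

$$\sum_{i=1}^kn_i(u_i-\tau)_+=m\tau. \tag{7}$$

Equivalently, $\tau$ is the maximum of $\sum_{i\in J}n_iu_i\big/\big(m+\sum_{i\in J}n_i\big)$ over sets $J$ of sources. Define

$$\Gamma=\frac{n_0}m+\frac{\tau^2}{1-\tau^2},\qquad \kappa=\min\Big\{k,\ \log_2\log_2\big(4+\min\{m,\delta_{\max},\delta_{\min}^{-1}\}\big)\Big\},$$

where $\delta_{\max}$ and $\delta_{\min}$ are the largest and smallest radii.

**Theorem 6.** *For all $m$, $k$, sample sizes and radii,*

$$R^*\le\frac C\Gamma,\qquad\text{and}\qquad R^*\ge\begin{cases}c/\Gamma,&\Gamma\ge1,\\[2pt] c/(\kappa^2\Gamma),&\Gamma<1.\end{cases}$$

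*The upper bound is attained by Algorithm 1 below.*

Thus $R^*\asymp1/\Gamma$ whenever $\Gamma\ge1$. The same holds for every $\Gamma$ if the number of sources is bounded, if the radii are bounded above, or if they are bounded away from zero. In the remaining case the bounds differ by a factor of order at most $(\log\log m)^2$, which we have not removed.

The quantity $m\tau^2/(1-\tau^2)$ is a transferability measure expressed in target samples. It depends only on the similarities, the sample sizes and the alphabet size. For example, let $N=\sum_{i\ge1}n_i\ge m$ and $\delta_i\le m/N$ for all $i$. Then $R^*\asymp m/(n_0+N)$, while the optimized loss (2) is $(m-1)/n_0$ in the worst case.

## 3 Transfer Learning Algorithm

### 3.1 Known Similarity Bounds

The algorithm keeps the sources above the water level $\tau$ and weights them in proportion to $n_i/(1+\delta_i)$.

**Algorithm 1 (Square-root knowledge transfer).**

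1. Solve (7). Set $\mathcal I=\{i\ge1:u_i>\tau\}$, $A=\sum_{i\in\mathcal I}n_iu_i$ and $B=\sum_{i\in\mathcal I}n_iu_i^2$.
2. If $n_0/m\ge\tau^2/(1-\tau^2)$, return $\hat P_0$.
3. Set $\alpha_i=n_iu_i^2/B$ for $i\in\mathcal I$, and $\alpha_i=0$ otherwise. Compute $U=B\,S^{(\alpha)}$.
4. If $|U|\ge\tau A/4$, return $U/|U|$. Otherwise return $\hat P_0$.

### 3.2 Unknown Similarity Bounds

Algorithm 1 uses the radii, and this cannot be avoided. For a fixed learner, let $r(\delta)$ be its worst-case loss when all radii equal $\delta$. In particular, $r(0)$ is its worst-case loss when all tasks are identical.

**Theorem 7.** *Let $n_0\ge m-1$. For every learner, all source sample sizes and every $\delta>0$,*

$$\sqrt{\frac{r(\delta)}\delta}+\sqrt{\frac{e(n_0+1)\,r(0)}{m-1}}\ \ge\ 1-\frac1{n_0\delta}.$$

Suppose that a learner gains a fixed factor on identical tasks, say $r(0)\le(m-1)/(44(n_0+1))$. Then $r(\delta)\ge\delta/4$ for every $\delta\ge4/n_0$, although ignoring the sources always gives $(m-1)/n_0$. Estimating the coefficients from data therefore cannot prevent severe negative transfer in the worst case.

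## 4 Related Work

**Transferability through optimal weights.** The closest work is [1], whose setting and loss we use. Zhang et al. [2] optimize source weights and transfer quantities for the K-L risk in regular parametric models. Their analysis is asymptotic, with tasks at distance $O(n_0^{-1/2})$. Our results are for finite alphabets, and we do not treat the feature-based Theorem 4 of [1].

**Minimax theory of multi-source estimation.** Blanchard, Fermanian and Marienwald [3] analyze data-dependent convex combinations of empirical means in Euclidean loss. Chakraborty and Maity [4] obtain the minimax rate for arbitrary known bias radii. They assume sub-Gaussian task estimators with a common variance proxy, bounded radii, and a target-only risk of at most one. For $\Gamma\ge1$, our rate has the same bias-variance form as theirs. However, their optimal estimator is a weighted average, which has infinite worst-case loss here whenever it uses a source. The regime (4) lies outside their assumptions. They also show that adaptation is possible with one source, in contrast to Theorem 7.

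**Estimation of discrete distributions.** Olkin and Sobel [5] studied the loss (1) without sources. Louati [6] treats the χ² divergence with the estimate in the denominator. Balasundaram and Thangaraj [7] shrink linearly toward a known guess in $\ell_2$ loss. Unbiased estimation of squared probabilities by coincidences is standard in distribution testing [8], and discounting small counts is classical in language modeling [9]. The proof of Theorem 7 follows the idea of constrained risk inequalities [10].

## 5 Conclusion

This paper replaces the loss of the best convex combination by a finite-sample characterization of what any learner can transfer. A square-root correction removes the uncontrolled variance constants of [1], and a water-filling equation determines which sources to use and how much they are worth. The factor $\kappa^2$ for $\Gamma<1$ and the extension to continuous data remain open.

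# Supplementary Material

We use three elementary facts.

- The constraint $\chi^2(P_0,P_i)\le\delta_i$ is equivalent to $\|P_i\|\le1/u_i$.
- If $P(z)=p$ and $Q(z)=q$ for two distributions, then Cauchy–Schwarz gives
$$\chi^2(P,Q)\ge\frac{(q-p)^2}{p(1-p)}, \tag{8}$$
with equality when $P$ and $Q$ are proportional away from $z$.
- Lower bounds may use source distributions with zero entries. Indeed, replacing $P_i$ by $(1-\epsilon)P_i+\epsilon P_0$ preserves the constraint, and the testing loss is continuous in $\epsilon$.

A sample *hits* $z$ if its value is $z$.

## A Proof of Proposition 2

Fix $z$ and put $\beta=\sqrt{\delta_{\min}}/2$. Let $P_0(z)=\epsilon^2$ and $P_i(z)=\beta\epsilon$ for $i\ge1$, with all distributions uniform on the other symbols. By the equality case of (8), $\chi^2(P_0,P_i)\to\beta^2$ as $\epsilon\to0$. The instance therefore lies in $\mathcal C$ for small $\epsilon$.

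For $i\ge1$ we have $V^{(i)}\ge\beta(1-\beta\epsilon)/\epsilon\to\infty$. Hence $L^{(\alpha)}\to\infty$ unless $\alpha_0=1$, and

$$\frac{m-1}{n_0}\ge\min_\alpha L^{(\alpha)}\ge\Big(\sum_{i=0}^k\frac{n_i}{V^{(i)}}\Big)^{-1}\to\frac{m-1}{n_0}.$$

Now fix a data set in which $z$ is hit by no target sample and at most one source sample. Its probability is at least a constant, independent of $\epsilon$, times $\epsilon$. The loss on this data set is at least $(Q(z)-\epsilon^2)^2/\epsilon^2$. If $Q(z)>0$, the testing loss diverges as $\epsilon\to0$. ∎

## B Proofs of Theorems 3 and 5

Expanding (5) gives

$$(S^{(\alpha)})^2=\sum_{i\ne j}\alpha_i\alpha_j\hat P_i\hat P_j+\sum_i\alpha_i^2\frac{K_i(K_i-1)}{n_i(n_i-1)}. \tag{9}$$

This is nonnegative and has expectation $P_\alpha^2$. Thus $\mathbb E\|S^{(\alpha)}\|^2=\|P_\alpha\|^2$, and (1) gives the identity in (6).

By concavity of $x(1-x)$, we have $\hat v\le\frac{\omega}{m-1}\hat P_\alpha(1-\hat P_\alpha)$. Where $\hat P_\alpha>0$, it follows that

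$$0\le\hat P_\alpha-S^{(\alpha)}=\frac{\hat v}{\hat P_\alpha+S^{(\alpha)}}\le\frac\omega{m-1}(1-\hat P_\alpha).$$

Both models vanish at the other symbols. Summing over $z$ yields, for every data set,

$$1-\omega\le|S^{(\alpha)}|\le1. \tag{10}$$

This proves $W^{(\alpha)}\le2\omega$.

Next, $(\hat P_\alpha-S^{(\alpha)})^2\le\hat v$, and

$$\mathbb E\sum_z\frac{\hat v(z)}{P_0(z)}=\sum_i\frac{\alpha_i^2V^{(i)}}{n_i}\le L^{(\alpha)}.$$

The triangle inequality now bounds the loss by $4L^{(\alpha)}$.

For any function $S$, the orthogonal projection of $S$ on the line through $P_0$ is $|S|P_0$. Hence $\|S/|S|-P_0\|\le\|S-P_0\|/|S|$ when $|S|>0$. The normalization claim follows from (10), which proves Theorem 5.

For Theorem 3, the error $\hat P_0-P_0$ is centered and independent of $S$. The loss is therefore $\alpha_0^2V^{(0)}/n_0+\alpha_1^2\,\mathbb E\|S-P_0\|^2$. Apply (6) with $\alpha=(0,1)$. ∎

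## C Upper Bound in Theorem 6

Use the notation of Algorithm 1, and let $N=\sum_{i\in\mathcal I}n_i$. Equation (7) says that $A=\tau(m+N)$.

**Lemma 8.** *Let $\eta=\min_{i\in\mathcal I}\sqrt{1-1/n_i}$. On every instance in $\mathcal C$,*

$$\mathbb E\|U\|^2\le A^2,\qquad \mathbb E|U|\ge\frac{\eta\,\tau A}{\sqrt2}\ge\frac{\tau A}2,\qquad \operatorname{Var}|U|\le4\,\mathbb E|U|.$$

*Proof.* By (9), $\mathbb E\|U\|^2=\|\sum_{i\in\mathcal I}n_iu_i^2P_i\|^2$. This is at most $A^2$ because $\|P_i\|\le1/u_i$.

Index the $N$ retained samples by $a,b$, and let each sample inherit $u_a$ and $P_a$ from its source. Fix $z$, and let $\xi_a$ indicate that sample $a$ hits $z$. By (9),

$$U(z)^2=\sum_{a\ne b}\lambda_{ab}u_a^2u_b^2\xi_a\xi_b, \tag{11}$$

where the sum is over ordered pairs. Here $\lambda_{ab}=n_i/(n_i-1)\le2$ if both samples belong to source $i$, and $\lambda_{ab}=1$ otherwise.

*Mean.* Put $K=\sum_a\xi_a$, $\nu_z=\sum_aP_a(z)$ and $t_z=\sum_au_aP_a(z)$. For $K\ge2$, the sum (11) has $K(K-1)$ nonzero terms. Cauchy–Schwarz gives

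$$U(z)\ge\sum_{a\ne b}\frac{\sqrt{\lambda_{ab}}\,u_au_b\,\xi_a\xi_b}{\sqrt{K(K-1)}}.$$

Given $\xi_a=\xi_b=1$, the variable $K-2$ has mean at most $\nu_z$. The function $x\mapsto((x+1)(x+2))^{-1/2}$ is convex and decreasing. Also $n_i(n_i-1)\sqrt{n_i/(n_i-1)}\ge\eta n_i^2$. Jensen's inequality therefore gives

$$\mathbb E\,U(z)\ge\frac{\eta\,t_z^2}{\sqrt{(1+\nu_z)(2+\nu_z)}}\ge\frac{\eta\,t_z^2}{\sqrt2\,(1+\nu_z)}.$$

Since $\sum_zt_z=A$ and $\sum_z(1+\nu_z)=m+N$, Cauchy–Schwarz gives $\sum_zt_z^2/(1+\nu_z)\ge A^2/(m+N)=\tau A$. Finally, $\eta\ge1/\sqrt2$.

*Variance.* Define $U_a$ by deleting from (11) all terms that involve $a$. Put $T=\sum_{b\ne a}u_b^2\xi_b$. Then $U_a(z)^2\ge T^2-T$, so $T\le U_a(z)+1$. Consequently,

$$U(z)^2\le U_a(z)^2+4T\le(U_a(z)+2)^2.$$

Sample $a$ affects only one symbol, so $0\le|U|-|U_a|\le2$. Moreover, when $U(z)>0$,

$$\sum_a\big(U(z)-U_a(z)\big)\le\sum_a\frac{U(z)^2-U_a(z)^2}{U(z)}=2U(z).$$

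The Efron–Stein inequality [11, Theorem 3.1] states that $\operatorname{Var}F\le\sum_a\mathbb E(F-F_a)^2$ for a function $F$ of independent variables, whenever $F_a$ does not depend on the $a$-th variable. It gives $\operatorname{Var}|U|\le2\cdot2\,\mathbb E|U|$. ∎

We now bound the loss of steps 3 and 4 of the algorithm.

Suppose first that $\tau\ge7/8$. By (10), $|U|\ge B-2m$. We have $B\ge\tau A$. Since $A\le N$, we also have $m=A/\tau-N\le A(1-\tau)/\tau$. Thus

$$|U|/A\ge1-4(1-\tau)\ge\tfrac12,$$

and the algorithm always returns $U/|U|$. By (1) and Lemma 8, its loss is at most

$$(1-4(1-\tau))^{-2}-1\le24(1-\tau)\le12(\tau^{-2}-1).$$

Suppose next that $\tau<7/8$. Chebyshev's inequality and Lemma 8 give

$$\Pr(|U|<\tau A/4)\le\frac{16}{\mathbb E|U|}\le\frac{32}{\tau^2m}.$$

This event is independent of the target samples. The loss is therefore at most

$$\frac{A^2}{(\tau A/4)^2}+\frac{32}{\tau^2m}\cdot\frac m{n_0}\le\frac{32}{\tau^2}\le137(\tau^{-2}-1).$$

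Taking step 2 into account, the loss is at most $137\min\{m/n_0,\ \tau^{-2}-1\}\le274/\Gamma$. ∎

## D Lower Bounds in Theorem 6

### D.1 The bound $R^*\ge c/(1+\Gamma)$

Identify $\mathcal Z$ with $\{1,\dots,m\}$. Let $s=1/(4(m-1))$ and $h=\sqrt{1-\tau}/2$. For $\theta\in[-h,h]^{m-1}$, put $\Pi_\theta(z)=s(1+\theta_z)$ for $z<m$. The remaining mass, which is at least $5/8$, goes to symbol $m$.

One sample has Fisher information at most $2s+\frac85s^2\le3s$ for each $\theta_z$. Similarly,

$$\chi^2(\Pi_\theta,\Pi_{\mathbf 0})\le3s\sum_z\theta_z^2\le1-\tau.$$

Let the target and all sources with $\delta_i<1-\tau$ have distribution $\Pi_\theta$. Let all other sources have distribution $\Pi_{\mathbf 0}$. This instance belongs to $\mathcal C$.

A source with $\delta_i<1-\tau$ has $u_i\ge1-\delta_i/2\ge\tau+(1-\tau)/2$. By (7), the number of samples whose law depends on $\theta$ is therefore $n'\le n_0+2m/(1-\tau)$.

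Give the coordinates of $\theta$ independent densities $h^{-1}\cos^2(\pi x/(2h))$ on $[-h,h]$. This density vanishes at the endpoints and has Fisher information $\pi^2/h^2$. The van Trees inequality [12] bounds the Bayes squared error below by the reciprocal of the sum of the prior information and the average sample information. Apply it to $\hat\theta_z=Q(z)/s-1$, conditionally on the other coordinates. Since $\chi^2(\Pi_\theta,Q)\ge\frac{2s}3\sum_{z<m}(\hat\theta_z-\theta_z)^2$, we obtain

$$R^*\ge\frac{1}{6\,(3sn'+\pi^2/h^2)}\ge\frac{c}{n_0/m+1/(1-\tau)}\ge\frac c{1+\Gamma}.$$

The last step uses $1/(1-\tau)\le2+2\tau^2/(1-\tau^2)$. This settles the case $\Gamma\ge1$.

### D.2 The case $\Gamma<1$

Fix a learner with finite worst-case loss $R$, and put $\Lambda=1+R$. Then $\mathbb E\|Q\|^2\le\Lambda$ on every instance. With $\sigma=2\kappa\sqrt\Gamma$, we will prove

$$1\le C\sigma\sqrt\Lambda. \tag{12}$$

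This gives $1+R^*\ge c/(\kappa^2\Gamma)$. If the right side is at least $2$, the theorem follows directly. Otherwise it follows from the bound $R^*\ge c$ of Section D.1.

We may assume $\sigma\le1/8$, since otherwise (12) is trivial. As $\Gamma\ge1/m$, we then have $m\ge4\kappa^2/\sigma^2\ge256\kappa^2$.

**Step 1: grouping the sources.** Write $D_i=1+\delta_i$, and call source $i$ *active* if $u_i>\sigma$. An active source has $D_i<m$. It also has $u_i>2\tau$, and hence $u_i\le2(u_i-\tau)$.

Let $b_g=2^{2^{g+2}}$ for $g\ge1$, so that $b_1=256$ and $b_{g+1}=b_g^2$. Let $G$ be the least $g\ge1$ with $b_g\ge8/\delta_{\min}$. An active source has *level* $0$ if $D_i\le256$. Otherwise its level is the largest $g\le G$ with $b_g<D_i$.

At most $\kappa$ positive levels are occupied. Indeed, an occupied level $g$ has $2^{2^g}<b_g<\min\{m,1+\delta_{\max}\}$. If $g\ge2$, it also has $16\cdot2^{2^g}\le b_{g-1}<8/\delta_{\min}$.

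Let $N_g$ and $A_g$ be the sums of $n_i$ and of $n_iu_i$ over level $g$. Put $M=\lfloor m/(4\kappa)\rfloor$, so that $M\ge m/(8\kappa)\ge32$. By (7),

$$\sum_{g\ge0}\frac{A_g}M\le\frac{2m\tau}M\le8\sigma. \tag{13}$$

**Step 2: the base instance.** Partition the alphabet into one symbol $*$, a block $\mathcal Z_g$ of $M$ symbols for each occupied level $g\ge1$, and a remaining block $\mathcal Z_0$ of at least $M$ symbols. For an unoccupied positive level, set $\mathcal Z_g=\emptyset$.

The target puts mass $\sigma^2$ on $*$, mass $v_g=4/b_g$ on each nonempty $\mathcal Z_g$ with $g\ge1$, and the remaining mass on $\mathcal Z_0$. It is uniform within blocks, so $P_0(z)\le1/M$ for $z\ne*$. The sources are as follows.

- An inactive source is the point mass at $*$. Then $\|P_i\|^2=\sigma^{-2}\le D_i$.
- A source of level $g\ge1$ is uniform on $\mathcal Z_g$. Then $\|P_i\|^2=1/v_g\le D_i/4$.
- A source of level $0$ is $P_0$ conditioned on the complement of $\mathcal Z_G$. Then $P_i\le2P_0$ and $\chi^2(P_0,P_i)\le2v_G\le\delta_{\min}$.

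All expectations below refer to this instance. We bound the mass that the learner can place on two kinds of symbols.

**Step 3: symbols hit by the target or by level 0.** Let $H$ consist of $*$, the symbols hit by a target sample, and the symbols hit by both a level-$0$ sample and another source sample. A union bound gives

$$\mathbb E\,P_0(H)\le\sigma^2+\frac{n_0}M+\frac{4N_0^2}{M^2}+\sum_{1\le g<G}\frac{2N_0N_gv_g^2}{M^2}.$$

Here $n_0/M\le8\kappa\Gamma\le2\sigma^2$ and $N_0\le16A_0$. For $1\le g<G$, sources of level $g$ have $D_i\le b_g^2$. Hence $N_g\le b_gA_g$ and $N_gv_g^2\le A_g$. By (13), $\mathbb E\,P_0(H)\le C\sigma^2$. Cauchy–Schwarz now gives

$$\mathbb E\,Q(H)\le\sqrt{\Lambda\,\mathbb E\,P_0(H)}\le C\sigma\sqrt\Lambda. \tag{14}$$

**Step 4: perturbing one symbol.** Fix $z\in\mathcal Z_g$ with $g\ge1$, and let $0<t\le2b_g^{-1/2}$. Lower $P_0(z)$ to $2t^2/M^2$, which is at most $v_g/M$. For each source of level $g$, lower $P_i(z)$ to $\min\{1,t/u_i\}/M$. In each case, spread the freed mass evenly over the rest of $\mathcal Z_g$. Redefine the level-$0$ sources from the new target, as in Step 2.

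Block masses are unchanged, and a source of level $g$ now satisfies

$$\|P_i\|^2\le\frac{D_i}2+\frac{M}{(M-1)v_g}\le D_i.$$

The perturbed instance therefore satisfies all the constraints.

No probability of a symbol other than $z$ has decreased. Let $F$ be any event on which $z$ is hit only by samples of level $g$. On $F$, the likelihood ratio of the perturbed instance to the base instance is at least the product of $\min\{1,t/u_a\}$ over the samples $a$ that hit $z$. Keeping only the term $z$ of $\|Q\|^2$ under the perturbed instance gives

$$\mathbb E\Big[Q(z)^2\prod_{a\text{ hits }z}\min\{1,t/u_a\};\ F\Big]\le\frac{2t^2\Lambda}{M^2}. \tag{15}$$

**Step 5: the remaining symbols.** By Proposition 2, a symbol $z\notin H$ with $Q(z)>0$ lies in some $\mathcal Z_g$ with $g\ge1$. It is hit at least twice, and only by samples of level $g$. Order the values of these samples as $u_{(1)}\ge u_{(2)}\ge\cdots$. All of them exceed $\sigma$.

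Put $t_l=2^l\sigma$, and split this situation into events $F_{z,l}$, $l\ge0$. On $F_{z,0}$ there are exactly two hits. On $F_{z,l}$ with $l\ge1$, there are at least three hits and $t_l/2<u_{(3)}\le t_l$.

If $F_{z,l}$ is nonempty, then $t_l\le2b_g^{-1/2}$, so (15) applies with $t=t_l$. On $F_{z,l}$, every factor after the first two equals one, and the product is at least $t_l^2/(4u_{(1)}u_{(2)})$. Thus

$$\mathbb E\Big[\frac{Q(z)^2}{u_{(1)}u_{(2)}};\ F_{z,l}\Big]\le\frac{8\Lambda}{M^2}.$$

At most $2A_g/t_l$ samples of level $g$ have $u_a>t_l/2$. For $l\ge1$, summing over the possible three leading samples and using (13) gives

$$\mathbb E\big[u_{(1)}u_{(2)};\ F_{z,l}\big]\le\Big(\frac{A_g}M\Big)^2\frac{2A_g}{t_lM}\le16\cdot2^{-l}\Big(\frac{A_g}M\Big)^2.$$

The final bound also holds for $l=0$, by summing over pairs. Cauchy–Schwarz now yields

$$\mathbb E[Q(z);\ F_{z,l}]\le C\sqrt\Lambda\;2^{-l/2}\,\frac{A_g}{M^2}.$$

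Sum over $l$, over the $M$ symbols of $\mathcal Z_g$, and over $g$. By (13), we obtain $\mathbb E\,Q(\mathcal Z\setminus H)\le C\sigma\sqrt\Lambda$. Together with (14) and $|Q|=1$, this proves (12). ∎

## E Proof of Theorem 4

For $k=1$ we have $\kappa=1$ and $\tau=n_1u_1/(m+n_1)$. Hence (3) follows from Theorem 6. It remains to prove (4).

**Upper bound.** Put

$$w=\frac{\tau A}2=\frac{n_1^2}{2(m+n_1)(1+\delta_1)},\qquad n_*=n_0+w,\qquad Y=n_0+\frac{|U|}{\sqrt2}.$$

Fix $\epsilon\in(0,1)$. Consider the learner that returns $(n_0\hat P_0+U/\sqrt2)/Y$ if $Y\ge(1-\epsilon)^2n_*$, and $\hat P_0$ otherwise.

By Lemma 8, $\mathbb EY\ge n_0+\eta w$ and $\operatorname{Var}Y\le3\,\mathbb EY$. Since $(1-\eta)w\le w/n_1\le1/2$, we have $\mathbb EY\ge(1-\epsilon)n_*$ for large $n_0$. By Chebyshev's inequality, the learner returns $\hat P_0$ with probability at most $3/(\epsilon^2(1-\epsilon)n_*)$.

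Conditionally on the source samples, the loss of the first output is

$$\frac{n_0(m-1)+\frac12\big\|U-|U|P_0\big\|^2}{Y^2}\le\frac{n_0m+\frac12\|U\|^2}{Y^2}.$$

Also $\frac12\mathbb E\|U\|^2\le A^2/2=w(m+n_1)$. Therefore

$$R^*\le\frac{m+n_1}{(1-\epsilon)^4n_*}+\frac{3m}{\epsilon^2(1-\epsilon)\,n_*n_0}.$$

Take the limit in the theorem, and then let $\epsilon\to0$.

**Lower bound.** Let $P_1$ be uniform. Choose $t\in(0,1/m)$ with $(1/m-t)^2=\delta_1t(1-t)$. Then $1/t\ge m^2\delta_1$. For each $z$, consider the target that puts mass $t$ on $z$ and is uniform elsewhere. This instance lies in $\mathcal C$ by the equality case of (8).

Let $\mathbb E$ refer to the instance in which both tasks are uniform, and let $E_z$ be the event that no target sample hits $z$. On $E_z$, the likelihood ratio of the new instance to the uniform one is at least one. A learner with finite worst-case loss $R$ thus satisfies

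$$1+R\ge\mathbb E\Big[m^2\delta_1Q(z)^2+(m-1)\sum_{y\ne z}Q(y)^2;\ E_z\Big].$$

Average over $z$. With $h=(m-1)(m-1-n_0)/m=(1-o(1))m$, we obtain

$$1+R\ge\mathbb E\sum_yQ(y)^2\big(h+m\delta_1\mathbf 1_{E_y}\big).$$

By Proposition 2, $Q$ is supported on the at most $n_0$ symbols hit by the target and on the symbols hit at least twice by the source. The expected number of the latter is at most $n_1^2/(2m)$. Cauchy–Schwarz and $|Q|=1$ give

$$1\le(1+R)\Big(\frac{n_0}h+\frac{n_1^2}{2m(h+m\delta_1)}\Big).$$

The last factor is $(1+o(1))n_*/m$, which tends to zero. This proves (4). ∎

## F Proof of Theorem 7

We may assume $\epsilon=1/(n_0\delta)<1$. Let $s=1/(n_0+1)$, and let $P$ put mass $s$ on each symbol $z<m$ and the remaining mass on $m$. Give every source the distribution $P$. Let $E_z$ be the event that no target sample hits $z$.

When the target is also $P$, we have $\Pr(E_z)=(1-s)^{n_0}\ge1/e$ for $z<m$. Summing the loss over these symbols shows that some $z<m$ satisfies

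$$\mathbb E\big[(Q(z)-s)^2\mid E_z\big]\le s^2\rho,\qquad\text{where}\quad\rho=\frac{e(n_0+1)r(0)}{m-1}.$$

Choose $t\in(0,s)$ with $(s-t)^2=\delta t(1-t)$. Then $t\le s^2/\delta\le\epsilon s$. Let the target $P'$ put mass $t$ on $z$ and be proportional to $P$ elsewhere. By the equality case of (8), $\chi^2(P',P)=\delta$.

Conditionally on $E_z$, the data have the same law under the targets $P$ and $P'$. Under $P'$, the event $E_z$ has probability $(1-t)^{n_0}\ge1-\epsilon$. Applying (8) to $P'$ and $Q$ gives

$$r(\delta)\ge(1-\epsilon)\,\frac{\delta}{(s-t)^2}\,\mathbb E\big[(Q(z)-t)^2\mid E_z\big].$$

The triangle inequality in the conditional $L^2$ space now yields

$$s-t\le(s-t)\sqrt{\frac{r(\delta)}{(1-\epsilon)\delta}}+s\sqrt\rho.$$

Divide by $s-t\ge(1-\epsilon)s$ and multiply by $1-\epsilon$. This gives $1-\epsilon\le\sqrt{r(\delta)/\delta}+\sqrt\rho$, as claimed. ∎
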